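# An Approximation Scheme for Weighted Completion Time Scheduling with Forest Precedence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study non-preemptive scheduling of jobs with release dates and precedence constraints on identical parallel machines, with the objective of minimizing the sum of weighted completion times. The number $m$ of machines is part of the input. We give a polynomial-time approximation scheme for the case in which the precedence graph is a forest with arbitrarily oriented arcs, or becomes one after a fixed number of jobs is deleted. The published guarantees were 2 for chains and in-trees without release dates, and more than 3 for other forests. For series-parallel precedence constraints, and for precedence graphs of bounded treewidth, we obtain the ratio $2-1/m+\epsilon$. Both results come from a relaxation that enforces the number of machines only on average over a constant number of time intervals. We prove a regularity lemma for arbitrary schedules, which shows that this relaxation can also be required to keep jobs of different scales apart at almost all times. We then convert its solutions into feasible schedules, with a guarantee for every job.

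## 1 Introduction

We are given $n$ jobs and $m$ identical machines. Job $j$ has an integer processing time $p_j\ge1$, an integer release date $r_j\ge0$ and a weight $w_j\ge0$. Precedence constraints are given by a directed acyclic graph $G$, in which an arc $(i,j)$ means that $j$ cannot start until $i$ completes. A schedule runs each job without interruption on one machine, no earlier than its release date. The goal is to minimize $\sum_j w_jC_j$, where $C_j$ is the completion time of $j$. This is the problem $P|r_j,prec|\sum w_jC_j$.

Two special cases are well understood. Without precedence constraints there is a polynomial-time approximation scheme (PTAS) [1]. On one machine without release dates, the problem is solvable exactly for rooted trees [8] and series-parallel orders [13]. Parallel machines and precedence constraints together are much less well understood. The problem is strongly NP-hard already for chains with unit weights [5].

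Chekuri, Motwani, Natarajan and Stein [4], motivated by instruction scheduling in compilers, proposed to solve the one-machine problem and convert its solution to $m$ machines. They obtained the ratio 2 for in-trees without release dates, and the ratio 4 for out-trees and series-parallel graphs. For arbitrary graphs, Queyranne and Schulz [17] achieve 4 with release dates and precedence delays, and Li [14] achieves $2+2\ln2+\epsilon\approx3.39$ without them; see [9] for a recent account. Under a variant of the unique games conjecture, arbitrary graphs admit no ratio below 2 even on one machine [2].

For the classes singled out in [4] the one-machine problem is easy, so the entire loss comes from the passage to parallel machines. We ask how much of this loss is necessary. For trees we show that it can be made arbitrarily small.

**Forests.** We call $G$ a *forest* if its underlying undirected graph has no cycle. The arcs may point in any direction, so chains, in-trees, out-trees and their unions are all included. Our main result, Theorem 3, is a PTAS for forests with release dates and any number of machines. It extends to graphs that become forests when a fixed number of jobs is deleted. Strong NP-hardness rules out a fully polynomial scheme unless P = NP.

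We know of no published ratio below 2 for this objective even for chains, when $m$ is arbitrary. The closest schemes handle independent jobs [1], interval orders on one machine [18], and the makespan of chains on a fixed number of machines [11]. The recent exact algorithms of [16, 10] concern the makespan of unit jobs on a fixed number of machines.

**Series-Parallel Graphs and Bounded Treewidth.** For these classes we obtain the ratio $2-1/m+\epsilon$, again with release dates (Theorem 4). Up to $\epsilon$, this extends Graham's guarantee for makespan [7] to weighted completion time. For bounded treewidth we can also allow precedence delays, with ratio $2+\epsilon$.

**A Relaxation and Its Conversion.** As in [4], we solve a relaxation and convert its solution with a bound for each job. Our relaxation fixes start times that obey all precedence constraints, but it controls the machine load only through a constant number of sums. It can therefore be solved by dynamic programming over the graph.

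The difficulty is that jobs come in many sizes. A common device is to choose a range of sizes whose total processing time is negligible and to treat those jobs separately (see, e.g., [12]). That device does not suffice here. A negligible set of jobs may contain a critical path, and it may have to run while long jobs hold nearly all the machines. We need the intermediate jobs to be negligible *locally*, relative to the machines that long jobs leave free.

Section 2 shows that every schedule, for any precedence graph, can be perturbed to have this property at almost all times. Section 3 shows that for a forest of short jobs, average loads are essentially the only obstruction. Section 4 combines these into a conversion algorithm. Section 5 removes the restriction to a bounded time horizon, using a variant of the restart technique of Sitters [18].

We repeatedly use the following bound.

**Fact 1 (Graham [7])** *Suppose that jobs without release dates have total size $V$, and that every directed path has total size at most $P$. Then list scheduling on $M$ machines finishes them by time $V/M+(1-1/M)P$.*

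## 2 A Relaxation with Average Loads

In Sections 2–4 we fix a constant $\delta\le1/32$ such that $1/\delta$ is a power of two, and we put
$$\gamma=\delta^4,\qquad \sigma=\delta^5,\qquad K=\delta^{-8}.$$
We are also given a *horizon* $T>0$. We change the unit of time so that $T$ becomes the least power of two that is at least $n\delta^{-6(K+1)}$. Thus $T=O(n)$ for fixed $\delta$, and $4n\le\delta T$. In the new unit, $p_j$ and $r_j$ need not be integers.

Let $g_j$ be the largest power of two not exceeding $\max\{1,\delta p_j\}$. Let $q_j$ be $p_j$ rounded up to a multiple of $g_j$. Since $p_j<2g_j/\delta$, and $2g_j/\delta$ is a multiple of $g_j$, we have
$$g_j\le1+\delta p_j,\qquad p_j\le q_j\le p_j+g_j,\qquad q_j\le 2g_j/\delta. \tag{1}$$

### 2.1 Outlines

Let $D_k=\delta^{6k}T$. This is an integral power of two for $1\le k\le K+1$. At *level* $k\in\{1,\dots,K\}$ we divide $[0,2T)$ into *windows* of length $D_k$, and each window into *cells* of length $\gamma D_k$. The number of cells depends only on $\delta$.

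Suppose that some jobs have been given intervals $I_j=[s_j,c_j)\subseteq[0,2T)$, with $s_j$ an integer and $c_j=s_j+q_j$. The *load* at time $t$ is the number of intervals that contain $t$.

**Definition 1** *Let $W$ be a window of level $k$. Job $j$* covers *$W$ if $W\subseteq I_j$. It is* partial *in $W$ if $I_j$ meets $W$ but does not contain it. It is* long *in $W$ if it is partial and $|I_j\cap W|>\sigma D_k$. Let $N_W$ be $m$ minus the number of jobs that cover $W$. The window is* smooth *if at most $\delta N_W$ jobs are long in it, and* rough *otherwise.*

**Definition 2** *An* outline *consists of a level $k$, a set $A$ of jobs closed under predecessors, and intervals $I_j$ as above for $j\in A$, such that:*

- *(O1) $s_j\ge r_j$ for all $j\in A$, and $s_j\ge c_i$ for every arc $(i,j)$ with $j\in A$.*
- *(O2) In every cell of level $k$ the average load is at most $m$. The load is also at most $m$ in the first and in the last time unit of the cell.*
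- *(O3) The rough windows of level $k$ have total length at most $2\delta T$.*

*For $j\notin A$ we write $s_j=c_j=\infty$.*

An outline need not be a schedule, since its load may far exceed $m$ inside a cell.

### 2.2 Every schedule is close to an outline

The next lemma is the regularity statement described in the introduction. It holds for every precedence graph.

**Lemma 1** *For every feasible schedule with completion times $C^*_j$, there is an outline with $A=\{j:C^*_j\le T\}$ and $c_j\le C^*_j+5\delta T$ for all $j\in A$.*

**Proof:** We keep the jobs of $A$ on their machines and surround each of them by idle time. Job $j$ will have two *margins*, $[s_j-g_j,s_j)$ and $[c_j,c_j+g_j)$. Write $f_j=c_j+g_j$.

Consider the jobs in order of their start times in the given schedule. Let $b_j$ be the maximum of $r_j$ and the values $f_i$, where $i$ ranges over the predecessors of $j$ and the earlier jobs on its machine. Let $s_j$ be the least multiple of $g_j$ that is at least $b_j+g_j$. By (1),
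$$f_j\le b_j+p_j+4g_j\le b_j+(1+4\delta)p_j+4.$$
By induction, the $\ell$th job satisfies $f_j\le(1+4\delta)C^*_j+4\ell$. Hence $f_j\le C^*_j+5\delta T\le2T$.

On each machine, all job intervals and margins are pairwise disjoint. So (O1) and (O2) hold at every level, and it remains to find a level that satisfies (O3).

Let $\mu(t)$ be the number of margins that contain $t$. Give each margin $E$ the *value* $\int_E dt/\mu(t)$. The total value of all margins is the length of their union, which is at most $2T$. A machine whose job covers a window $W$ has no margin in $W$. Therefore
$$\mu(t)\le N_W\qquad\text{for all } t\in W. \tag{2}$$

Suppose that $j$ is long in a window $W$ of level $k$. Then $q_j>\delta^5D_k$, so (1) gives $g_j>D_{k+1}/2$. Both $g_j$ and $D_{k+1}$ are powers of two, so $g_j\ge D_{k+1}$. Since $j$ is partial, one of $s_j,c_j$ lies in the interior of $W$. This point is a multiple of $g_j$, and so $g_j<D_k$. The endpoints of $W$ are then multiples of $g_j$ as well. It follows that the margin of $j$ adjacent to that point lies inside $W$. By (2), its value is at least $D_{k+1}/N_W$.

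A rough window of level $k$ has more than $\delta N_W$ long jobs. It therefore contains margins with lengths in $[D_{k+1},D_k)$ whose total value exceeds $\delta D_{k+1}=\delta^7D_k$. No margin is counted for two windows, because its length determines the level and its position determines the window. The rough windows of all $K$ levels together thus have total length at most $2T\delta^{-7}$. At some level their total length is at most $2T\delta^{-7}/K=2\delta T$. □

### 2.3 Computing an optimal outline

The treewidth of $G$ is that of its underlying undirected graph. We call $G$ *series-parallel* if its partial order can be built from single jobs by disjoint unions and series compositions. In a series composition, every job of the first part precedes every job of the second.

**Lemma 2** *Suppose that $G$ is series-parallel or has treewidth bounded by a constant. Given costs $\phi_j(c)$ for $c\in\{1,\dots,2T,\infty\}$, an outline minimizing $\sum_j\phi_j(c_j)$ can be found in polynomial time.*

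**Proof:** We try every level. The *signature* of a job with a given start time is the vector that records:

- for each cell, the length of its intersection with $I_j$, and whether $I_j$ contains its first unit and its last unit;
- for each window, whether the job covers it and whether the job is long in it.

A job with $s_j=\infty$ has signature zero. Conditions (O2) and (O3) depend only on the sum of all signatures. Such a sum has a constant number of integer coordinates, each at most $2nT$, so it takes polynomially many values.

We allow job $j$ the start time $\infty$ and the integer start times in $[r_j,2T-q_j]$. The remaining requirements, including closure under predecessors, say exactly that $s_j\ge c_i$ for every arc $(i,j)$.

For bounded treewidth, compute a nice tree decomposition of constant width [3]. A state at a node consists of the start times of the jobs in its bag and the sum of the signatures of the jobs forgotten below it. For each state we store the least cost of those forgotten jobs. At an introduce node we check the arcs inside the bag. At a forget node we add the signature and cost of the forgotten job. At a join node we combine states that agree on the bag, adding their signatures and costs.

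For a series-parallel order, compute a binary decomposition tree [19]. A state at a node consists of the least $s_j$, the greatest $c_j$, and the sum of the signatures, taken over the jobs below the node. A disjoint union may combine any two states. A series composition may combine two states if the greatest $c_j$ of the first is at most the least $s_j$ of the second.

In both cases there are polynomially many states. At the root, where all jobs are accounted for, we choose the cheapest state that satisfies (O2) and (O3). □

## 3 Scheduling Forests of Short Jobs

This section contains the only part of the conversion that uses the forest structure. We consider a single window, scaled to $[0,1)$, so that its cells have length $\gamma$. We begin with a non-preemptive form of McNaughton's wrap-around rule [15].

**Lemma 3** *Consider independent chains of jobs, where each job has size at most $\sigma$, each chain has size at most $L$, and the total size is at most $ML$. They can be scheduled on $M$ machines in time $L+\sigma$.*

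**Proof:** Lay the chains end to end and cut the sequence into pieces of length $L$, one for each machine. A chain that is cut receives an interval $[x,L)$ on one machine and an interval $[0,y)$ on the next, where $y\le x$. On the latter machine, run the initial jobs of the chain from time 0 until at least $y$ units are done. This takes time at most $y+\sigma$. Start the rest of that chain on the former machine at time $x+\sigma$. Start each uncut chain $\sigma$ later than its assigned position. □

We also need a standard way to partition a forest; the closure step below appears, for example, in [6].

**Lemma 4** *Let $H$ be a forest of jobs of total size at most $N$, and let $\eta>0$. We can find a set $X$ of at most $2N/\eta$ jobs such that every component of $H-X$ has size at most $\eta$ and at most two neighbors in $X$. At most $|X|$ components have two neighbors.*

**Proof:** Ignore directions and root each tree. While some remaining rooted subtree has size greater than $\eta$, take a minimal one, put its root in $X$, and delete the subtree. This selects at most $N/\eta$ jobs and leaves components of size at most $\eta$. Now close $X$ under least common ancestors, which at most doubles its cardinality.

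A component has at most one neighbor above it. It has at most one below it, since the least common ancestor of two such neighbors would lie in the component. Finally, each job of $X$ is the lower neighbor of at most one component. □

**Lemma 5** *Let $N\ge1$, and let $H$ be a forest of jobs with sizes in $(0,\sigma]$ and total size at most $N$. Suppose that each job has a* nominal *interval in $[0,1)$, of length equal to its size, and that these intervals respect the arcs. Suppose also that the jobs whose nominal intervals start in any one cell have total size at most $N(\gamma+\sigma)$. Then, for any integer $M\ge(1-\delta)N$, we can schedule $H$ on $M$ machines in time $1+18\delta$.*

**Proof:** The idea is that most of the forest consists of independent chains and of small pieces that can be moved in one direction. The chains stay in place, and the small pieces fill the capacity that is left.

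*Classifying the jobs.* Apply Lemma 4 with $\eta=\delta^2$. Directed paths below may consist of a single job. Call a job

- *early* if no directed path leads from $X$ to it;
- *core* if there are directed paths both from $X$ to it and from it to $X$;
- *late* otherwise.

An arc between jobs of different kinds goes from early to core, from early to late, or from core to late.

A core job outside $X$ lies on a directed path between two distinct jobs of $X$ whose interior is in one component of $H-X$. This must be the unique path between the two neighbors of that component. Thus the core jobs of a component, if there are any, form a chain. We call this chain a *link*, and the two neighbors its *ends*. There are at most $|X|$ links. The only core jobs outside a link that are adjacent to it are its ends.

*Moving the early and late jobs.* Initially each job belongs to the cell in which its nominal interval starts. Group the cells into $R=1/\delta$ consecutive *rounds*, each of $\delta/\gamma$ cells. Add rounds $0$ and $R+1$, each made of $\delta/\gamma$ empty cells. The jobs of any round have total size at most
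$$U=(\delta/\gamma)N(\gamma+\sigma).$$
Let $u_i$ be $U$ minus the size of the core jobs of round $i$. Then $u_0=u_{R+1}=U$, and the early and late jobs of round $i$ have total size at most $u_i$.

Place half-open segments of lengths $u_0,\dots,u_{R+1}$ consecutively on a line. Lay out the early jobs in order of nominal start, beginning at the left end. Lay out the late jobs in order of nominal start, so that the last one finishes at the right end. The two layouts do not overlap. Move each of these jobs to the round whose segment contains its left endpoint. Every round now holds total size at most $U+\sigma$.

The early jobs that came from rounds $1,\dots,i$ have total size at most
$$u_1+\dots+u_{i-1}+U=u_0+\dots+u_{i-1}.$$
So every early job moves to a strictly earlier round. Likewise, the late jobs that came from rounds $i,\dots,R$ have total size at most $u_{i+1}+\dots+u_{R+1}$. So every late job moves to a strictly later round. Consequently no arc leads to an earlier round, and every arc between jobs of different kinds leads to a strictly later round.

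Fix a round. For each component of $H-X$, arrange its early and late jobs in this round by nominal start, and treat them as one *filler chain*. Each filler chain has size at most $\eta$. No arc joins a filler chain to another filler chain of the round, or to a core job of the round.

*Filling the cells of a round.* Core jobs stay in their cells. Call a cell *full* if it holds total size at least $N(\gamma+\sigma)$. Consider the cells in order, and for each cell consider the filler chains in turn. Move the next jobs of the chain into the cell until the chain is exhausted, or it has contributed at least $\gamma$ to the cell, or the cell is full. Afterwards each cell holds total size at most $N(\gamma+2\sigma)$, and each filler chain contributes at most $\gamma+\sigma$ to it.

Suppose that some filler chain is not exhausted after the last cell. It contributed at least $\gamma$ to every cell that is not full, so there are at most $\eta/\gamma$ such cells. The jobs left over in the round therefore have total size at most
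$$(\eta/\gamma)N(\gamma+\sigma)+\sigma\le2N\eta.$$
We will run the cells one after another and finish each round with its leftover jobs. By Fact 1, the leftover jobs of a round take time at most $2N\eta/M+\eta\le4\eta$.

*Scheduling a cell.* Let $L=(\gamma+2\sigma)/(1-2\delta)$. The *special objects* of a cell are the jobs of $X$ in the cell and the links that have an end in the cell. Summed over all cells, their number is at most $3|X|\le6N/\eta$. Call a cell *crowded* if it has more than $\delta N$ special objects. At most $6/(\delta\eta)=6\delta^{-3}$ cells are crowded.

Every directed path among the jobs of a cell has size at most $\gamma+\sigma$. For core jobs this follows from the nominal intervals, and for filler jobs it holds by construction. So Fact 1 schedules a crowded cell in time $L+\sigma+\gamma$.

In a cell that is not crowded, give each special object its own machine. Run its jobs in this cell at their nominal times, measured from the start of the cell. They finish by time $\gamma+\sigma\le L$. At least $(1-2\delta)N$ machines remain. The other jobs of the cell are portions of filler chains and of links that are not special. They form independent chains of size at most $\gamma+\sigma$, with no arcs to or from the jobs just scheduled. By Lemma 3 they finish in time $L+\sigma$.

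*The total time.* There are $(1+2\delta)/\gamma$ cells and $1/\delta+2$ rounds. The schedule has length at most
$$(1+2\delta)\left(\frac{1+2\delta}{1-2\delta}+\delta\right)+6\delta^{-3}\gamma+4\eta\left(\frac1\delta+2\right).$$
For $\delta\le1/32$ the three terms are at most $1+7.6\delta$, $6\delta$ and $4.25\delta$. □

## 4 Converting an Outline to a Schedule

**Theorem 1** *From any outline we can construct in polynomial time a feasible schedule of its job set $A$ in which*
$$C_j\le\rho\,c_j+50\,\delta T\qquad\text{for all } j\in A.$$
*Here $\rho=2-1/m$ for an arbitrary precedence graph, and $\rho=1$ if we are given at most $1/\delta$ jobs whose deletion leaves a forest.*

**Proof:** Let $D$ be the window length of the outline. For each window we build a *block* of the schedule, of length at least $D$. The blocks are run in order, beginning at time $D$.

Fix a window $W=[a,b)$ and write $N=N_W$. A partial job is *entering* if $s_j\le a$, *leaving* if $c_j\ge b$, and *inner* otherwise. By (O2), at most $N$ jobs are entering and at most $N$ are leaving. An arc between partial jobs cannot end at an entering job or begin at a leaving job.

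The block will satisfy the following conditions.

- (B1) Each job that meets $W$ holds a machine for one interval of length at least $|I_j\cap W|$. At most $m$ jobs hold machines at any time.
- (B2) Entering and covering jobs hold their machines from the start of the block. Leaving and covering jobs hold them until its end.
- (B3) For every arc $(i,j)$ between partial jobs, $i$ gives up its machine before $j$ takes one.

These conditions suffice for feasibility. By (B2), the intervals of a job in consecutive blocks join into one interval, of length at least $q_j\ge p_j$. We start the job at the beginning of that interval. Since at most $m$ intervals overlap at any time, they can be assigned to $m$ machines.

For an arc $(i,j)$, either the last window of $i$ precedes the first window of $j$, or both jobs are partial in a common window and (B3) applies. Release dates are respected because the block of $[a,b)$ starts no earlier than $a+D=b$.

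Covering jobs hold their machines throughout the block, which leaves $N$ machines for the partial jobs. If $N=0$, then (O2) shows that there are no partial jobs, and the block has length $D$. Assume from now on that $N\ge1$.

*A block of length at most $4D$ for any window.* Run the entering jobs for time $D$. Then schedule the inner jobs by Fact 1. Their total size is at most $ND$ and their paths have size at most $D$, so this takes time at most $2D$. Finally run the leaving jobs for time $D$.

*A block of length at most $(\rho+20\delta)D$ for a smooth window.* When $\rho=1$, we use this construction only if none of the given deleted jobs is partial in $W$. The block has a prologue of length $\sigma D$, a main phase, and an epilogue of length $\sigma D$. Exactly the entering jobs hold machines in the prologue, and exactly the leaving jobs hold machines in the epilogue. This takes care of all entering and leaving jobs that are not long.

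In the main phase, set aside one machine for each long job. Since $W$ is smooth, $M\ge(1-\delta)N$ machines remain. We form an auxiliary instance $H$. It contains the inner jobs that are not long. For each long job $j$, it also contains a chain of *pieces*, obtained by cutting $I_j\cap W$ into parts of length at most $\sigma D$. Arcs into $j$ go to its first piece, and arcs out of $j$ leave its last piece. We keep all arcs among the jobs represented in $H$.

The outline supplies nominal intervals for $H$. By (O2), the total size of $H$ is at most $ND$. The jobs of $H$ that start in a given cell have at most $N\gamma D$ of their size inside that cell. At most $N$ of them extend beyond it, by the bound on the load in its last unit. So their total size is at most $N(\gamma+\sigma)D$.

We schedule $H$ on the $M$ machines. For an arbitrary graph, Fact 1 gives length at most
$$\left(\frac1{1-\delta}+1-\frac1m\right)D\le\left(2-\frac1m+2\delta\right)D.$$
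In the case $\rho=1$ the instance $H$ is a forest, and Lemma 5 gives length at most $(1+18\delta)D$.

The pieces serve only as placeholders. Each long job holds the machine set aside for it from the start of its first piece to the end of its last piece. This interval is extended to the start of the block if the job is entering, and to the end of the block if it is leaving. Conditions (B1)–(B3) follow. If necessary, we add idle time to the main phase so that the block has length at least $D$.

*Completion times.* We use the first construction for rough windows, whose total length is at most $2\delta T$. When $\rho=1$ we also use it for the at most $2/\delta$ windows in which a deleted job is partial. A job with $c_j\in(a,b]$ completes by the end of the block of $[a,b)$. Since $b\le c_j+D$, $b\le2T$ and $D\le\delta^6T$,
$$C_j\le D+(\rho+20\delta)b+8\delta T+8D/\delta\le\rho c_j+50\delta T.\qquad\Box$$

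## 5 Obtaining Schedules for All Jobs

### 5.1 Combining horizons

The additive error in Theorem 1 is harmless only for jobs that complete at times comparable to $T$. Following Sitters [18], we use widely spaced horizons with a shifted origin, and start again from scratch at each horizon. We charge a penalty for each job left out of an outline. This makes the subproblems independent of one another and allows arbitrary weights. Times in this section are measured in the original unit.

**Theorem 2** *Fix integers $\lambda\ge1$ and $\kappa\ge1$, and suppose that $G$ is series-parallel or has treewidth at most $\kappa+1$. In polynomial time we can find a schedule whose weighted completion time is within a factor $\rho+68/\lambda$ of optimal. Here $\rho=2-1/m$ in general, and $\rho=1$ if deleting at most $\kappa$ jobs leaves a forest.*

**Proof:** Choose $\delta\le\min\{2^{-\lambda}/50,\,1/\kappa\}$ with $1/\delta$ a power of two. The jobs to be deleted, if they exist, can be found by enumeration.

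For each shift $h\in\{0,\dots,\lambda-1\}$, define horizons $T_i=2^{(i-1)\lambda+h}$ for $i=0,\dots,z$. Here $z$ is the first index with $T_z\ge\max_jr_j+\sum_jp_j$. Then $T_0<1$ and $50\delta T_i\le T_{i-1}$, and $z$ is polynomial in the input size. Fix an optimal schedule whose completion times $C_j^*$ are all at most $\max_jr_j+\sum_jp_j$.

For $1\le i\le z$ and finite $c$, let
$$\phi^i(c)=\rho\max\{0,\,c-2T_{i-1}\}.$$
Let $\phi^i(\infty)=17T_i$ for $0\le i<z$, and let $\phi^z(\infty)=\infty$.

For each $i\ge1$, use Lemma 2 to find an outline for horizon $T_i$ that minimizes $\sum_jw_j\phi^i(c_j)$. For $i=z$ we require it to contain every job, which Lemma 1 shows is possible. Let $A_i$ be its job set and $c_j^i$ its completion times. Put $A_0=\emptyset$ and $c_j^0=\infty$.

Convert each outline by Theorem 1. The $i$th schedule has length at most $6T_i$. Run these schedules one after another, leaving idle the slots of jobs that have already been completed. The result is feasible, since each $A_i$ is closed under predecessors and each schedule has only been delayed. The algorithm returns the best result over all shifts.

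Let $i$ be the first index with $j\in A_i$. The $i$th schedule begins by time $6(T_1+\dots+T_{i-1})\le12T_{i-1}$. Hence
$$C_j\le12T_{i-1}+\rho c_j^i+50\delta T_i\le17T_{i-1}+\phi^i(c_j^i)=\phi^{i-1}(c_j^{i-1})+\phi^i(c_j^i).$$
All costs are nonnegative, so
$$\sum_jw_jC_j\le\sum_{i=0}^{z}\sum_jw_j\phi^i(c_j^i). \tag{3}$$

We bound the right side by substituting, for each $i\ge1$, the outline that Lemma 1 derives from the optimal schedule. Consider a job $j$, and let $T_{l-1}<C_j^*\le T_l$.

- The horizons $i<l$ omit $j$. They charge it at most $17(T_0+\dots+T_{l-1})\le34T_{l-1}$ in total.
- At horizon $l$ we have $c_j\le C_j^*+5\delta T_l\le C_j^*+T_{l-1}$, so the charge is at most $\rho C_j^*$.
- At each horizon $i>l$ we have $c_j\le C_j^*+5\delta T_i\le2T_{i-1}$, so the charge is zero.

As $h$ ranges over its $\lambda$ values, the numbers $T_{l-1}$ are distinct powers of two, all smaller than $C_j^*$. Their average is at most $2C_j^*/\lambda$. The average of (3) over all shifts is therefore at most $(\rho+68/\lambda)\sum_jw_jC_j^*$. □

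A graph that becomes a forest when $\kappa$ jobs are deleted has treewidth at most $\kappa+1$. Taking $\lambda=\lceil68/\epsilon\rceil$ gives our main results.

**Theorem 3** *For all fixed $\epsilon>0$ and $\kappa\ge0$, there is a polynomial-time $(1+\epsilon)$-approximation algorithm for $P|r_j,prec|\sum w_jC_j$ on instances whose precedence graph becomes a forest after at most $\kappa$ jobs are deleted. In particular, the problem has a PTAS for chains, in-trees, out-trees and arbitrarily oriented forests.*

**Theorem 4** *For every fixed $\epsilon>0$, there is a polynomial-time $(2-1/m+\epsilon)$-approximation algorithm for $P|r_j,prec|\sum w_jC_j$ on instances whose precedence graph is series-parallel or has treewidth bounded by a fixed constant.*

**Remark 1** Theorem 3 also applies to makespan. Multiply all times by $\lceil1/\epsilon\rceil$, add a unit job that follows every other job, and give only that job a positive weight. This increases $\kappa$ by at most one.

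### 5.2 Precedence delays

In the compiler application of [4], an arc $(i,j)$ may carry a delay $d_{ij}\ge0$. Then $j$ cannot start until $d_{ij}$ time units after $i$ completes.

**Corollary 1** *For every fixed $\epsilon>0$ and every fixed bound on the treewidth, there is a polynomial-time $(2+\epsilon)$-approximation algorithm for the problem with release dates and precedence delays.*

**Proof:** In (O1) require $s_j\ge c_i+d_{ij}$. In Lemma 1, let an arc $(i,j)$ contribute $f_i+d_{ij}$ to $b_j$; the induction is unchanged. The dynamic program of Lemma 2 checks the new inequality for each arc.

For the conversion, subdivide each arc within $A$ by a dummy job with interval $[c_i,c_i+d_{ij})$. Dummy jobs need no machine and do not count toward loads or smoothness. Cut them at the window boundaries. If $N_W=0$, the parts in $W$ simply run during the block. Otherwise add them to the inner jobs in the first block construction, or to $H$ in the second.

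List scheduling, with dummy jobs started as soon as they are ready, takes time at most $V/M+P$. Here $V$ is the total size of the real jobs, and the longest path $P$ includes dummy jobs. Indeed, tracing back from the last job gives a path such that, at every time, either all machines are busy or a job of the path is running. Since still $P\le D$, Theorem 1 holds with $\rho=2$.

In Theorem 2, add the sum of all delays to the bound that defines $T_z$. A predecessor that was completed at an earlier horizon finishes no later than its slot in the current schedule, so all delays are respected. □

## 6 Conclusions

For forests, parallel machines and release dates can be handled with arbitrarily small loss. Lemma 1 and the first bound of Theorem 1 hold for all precedence graphs. A ratio of $2-1/m+\epsilon$ therefore follows for any other class of graphs on which optimal outlines can be computed.

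Our algorithms are polynomial but not practical: the exponent of $n$ is triply exponential in $1/\epsilon$. It would be interesting to obtain a scheme for forests with running time $f(1/\epsilon)\,n^{O(1)}$. We have not proved a hardness result to match Theorem 4. In particular, we leave open whether series-parallel graphs admit a PTAS for each fixed $m\ge2$, and whether forests admit one in the presence of precedence delays.

## References

[1] F. Afrati, E. Bampis, C. Chekuri, D. Karger, C. Kenyon, S. Khanna, I. Milis, M. Queyranne, M. Skutella, C. Stein, and M. Sviridenko. Approximation schemes for minimizing average weighted completion time with release dates. In *Proceedings of the 40th FOCS*, 32–43, 1999.

[2] N. Bansal and S. Khot. Optimal long code test with one free bit. In *Proceedings of the 50th FOCS*, 453–462, 2009.

[3] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25:1305–1317, 1996.

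[4] C. Chekuri, R. Motwani, B. Natarajan, and C. Stein. Approximation techniques for average completion time scheduling. *SIAM Journal on Computing*, 31:146–166, 2001.

[5] J. Du, J. Y.-T. Leung, and G. H. Young. Scheduling chain-structured tasks to minimize makespan and mean flow time. *Information and Computation*, 92:219–236, 1991.

[6] F. V. Fomin, D. Lokshtanov, N. Misra, and S. Saurabh. Planar F-deletion: Approximation, kernelization and optimal FPT algorithms. In *Proceedings of the 53rd FOCS*, 470–479, 2012.

[7] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 45:1563–1581, 1966.

[8] W. A. Horn. Single-machine job sequencing with treelike precedence ordering and linear delay penalties. *SIAM Journal on Applied Mathematics*, 23:189–202, 1972.

[9] S. Jäger and P. Warode. Simple approximation algorithms for minimizing the total weighted completion time of precedence-constrained jobs. arXiv:2309.12031, 2023.

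[10] K. Jansen. Precedence constraint scheduling on a fixed number of machines. arXiv:2611.09392, 2026.

[11] K. Jansen and R. Solis-Oba. Approximation schemes for scheduling jobs with chain precedence constraints. *International Journal of Foundations of Computer Science*, 21:27–49, 2010.

[12] K. Jansen, R. Solis-Oba, and M. Sviridenko. Makespan minimization in job shops: A linear time approximation scheme. *SIAM Journal on Discrete Mathematics*, 16:288–300, 2003.

[13] E. L. Lawler. Sequencing jobs to minimize total weighted completion time subject to precedence constraints. *Annals of Discrete Mathematics*, 2:75–90, 1978.

[14] S. Li. Scheduling to minimize total weighted completion time via time-indexed linear programming relaxations. In *Proceedings of the 58th FOCS*, 2017. arXiv:1707.08039.

[15] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 6:1–12, 1959.

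[16] OpenAI. A polynomial-time algorithm for three-machine unit-job scheduling. Preprint, github.com/openai/math, 2026.

[17] M. Queyranne and A. S. Schulz. Approximation bounds for a general class of precedence constrained parallel machine scheduling problems. *SIAM Journal on Computing*, 35:1241–1253, 2006.

[18] R. Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. In *Proceedings of the 25th SODA*, 2014. arXiv:1307.4289.

[19] J. Valdes, R. E. Tarjan, and E. L. Lawler. The recognition of series parallel digraphs. *SIAM Journal on Computing*, 11:298–313, 1982.
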